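\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}

\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qa}{\widetilde Q_\alpha}
\newcommand{\Da}{\widetilde D_\alpha}
\newcommand{\DC}{\widetilde D_{\alpha,\cC}}
\newcommand{\Ha}{\widetilde H^\uparrow_\alpha}
\newcommand{\Ia}{\widetilde I^\uparrow_\alpha}
\newcommand{\Om}{\Omega_{\alpha,\kappa}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
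\DeclareMathOperator{\tr}{tr}

\title{Optimal continuity bounds for sandwiched R\'enyi distances\\ to convex sets at orders above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sandwiched R\'enyi distance of order $\alpha>1$ from a finite-dimensional quantum state to a compact convex set of states. For every $\alpha>1$ and every trace distance $\eps$, we find the best continuity bound that depends on the set only through the largest value of this distance. It is strictly smaller than each of the three bounds of Bluhm, Capel, Gondolf and M\"obus. For the sandwiched R\'enyi conditional entropy of a system of dimension $d$, with a conditioning system of unrestricted finite dimension, our bound is the exact modulus of continuity when $d\ge3$ and $\eps$ lies outside two explicit intervals. For all $d\ge2$ and all $\eps$, it is optimal up to a factor $1-2/d^2$. For the sandwiched R\'enyi mutual information of order $\alpha>1$, we raise the H\"older exponent from $1/\alpha$ to $\alpha/(2\alpha-1)$ and show that this exponent is optimal. The upper bounds follow from one interpolation inequality, which compares an arbitrary pair of states with a classical pair on three points.
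\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The states that occur in information-processing tasks are rarely known exactly. One therefore needs to control how much an entropic quantity $g$ can change under a small perturbation, that is, to estimate its modulus of continuity
\[
 \sup\bigl\{|g(\rho)-g(\sigma)|:\ \tfrac12\|\rho-\sigma\|_1\le\eps\bigr\}.
\]
For the von Neumann entropy, this problem goes back to Fannes \cite{Fannes} and was solved by Audenaert \cite{Audenaert}. For the conditional entropy, Alicki and Fannes \cite{AF} and Winter \cite{Winter} gave bounds that do not involve the dimension of the conditioning system. After the case of equal marginals had been settled in \cite{BLT,ABD}, Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCKLZ} proved the sharp inequality
\begin{equation}\label{eq:BCKLZ}
 |H(A|B)_\rho-H(A|B)_\sigma|\le\eps\log(d_A^2-1)+h(\eps),\qquad \eps\le1-d_A^{-2},
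\end{equation}
where $h$ is the binary entropy.

Our subject is the same problem for the sandwiched R\'enyi divergence $\Da$ \cite{MDSFT,WWY}. Continuity bounds for the associated conditional entropy $\Ha(A|B)$ were found by Marwah and Dupuis \cite{MD} and by Beigi and Goodarzi \cite{BG}. Bluhm, Capel, Gondolf and M\"obus \cite{BCGM} improved them for $\alpha>1$ and extended them to the distance
\[
 \DC(\rho):=\inf_{\tau\in\cC}\Da(\rho\|\tau)
\]
to a compact convex set $\cC$ of states. This setting includes the conditional entropy, the divergence from a fixed state, and the R\'enyi measures of entanglement and coherence. If $\alpha>1$, $\theta=\frac{\alpha-1}{\alpha}$ and $\DC\le\log\kappa$ on all states, their almost additive, operator space and mixed approaches give, in this order,
\begin{equation}\label{eq:old}
 |\DC(\rho)-\DC(\sigma)|\le\min\begin{cases}
 \frac1{\alpha-1}\log\bigl[(1+\eps)^{\alpha-1}(1+\eps\kappa^{\alpha-1})-\eps^\alpha\bigr],\\[2pt]
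 \frac1\theta\log\bigl[1+\eps\kappa^\theta\bigr],\\[2pt]
 \frac1\theta\log\bigl[(1+\eps)^\theta(1+\eps\kappa^\theta)-\eps^{1+\theta}\bigr].
 \end{cases}
\end{equation}
For the sandwiched R\'enyi mutual information, with $m=\min\{d_A,d_B\}$, they obtain
\begin{equation}\label{eq:oldMI}
 |\Ia(A:B)_\rho-\Ia(A:B)_\sigma|\le\frac1{\alpha-1}\log\Bigl[(1+\eps^{1/\alpha})^{2(\alpha-1)}\bigl(1+\eps^{1/\alpha}m^{2(\alpha-1)}\bigr)-\eps^\alpha\Bigr].
\end{equation}

For $\alpha\in[\frac12,1)$, Cheng and Liu \cite{CL} have since determined the modulus of $\Ha(A|B)$, extending the result of Jabbour and Datta for classical conditioning \cite{JD}. With $\kappa=d_Am$ and $\eps\le1-1/\kappa$, it equals
\begin{equation}\label{eq:Gamma}
 \Gamma_{\alpha,\kappa}(\eps):=\frac1{1-\alpha}\log\bigl[(1-\eps)^\alpha+\eps^\alpha(\kappa-1)^{1-\alpha}\bigr].
\end{equation}
As for \eqref{eq:BCKLZ}, it is attained by a maximally entangled state and an isotropic state. Their theorem does not cover $\alpha>1$. Tan and Tan \cite{TT} do cover these orders, but measure the perturbation by fidelity. As far as we know, \eqref{eq:old} and \eqref{eq:oldMI} have remained the best general bounds formulated in trace distance for $\alpha>1$.

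Here we replace \eqref{eq:old} by the optimal function of $\alpha$, $\kappa$ and $\eps$. It coincides with \eqref{eq:Gamma} only above a threshold in $\eps$. Below the threshold, the extremal perturbation takes weight $\eps$ away from a region whose size has to be optimized, and places it on a state that is orthogonal to the original one and as far from $\cC$ as possible. We also realize such perturbations for the conditional entropy, and we find the optimal power of $\eps$ in \eqref{eq:oldMI}.

Section~\ref{sec:main} summarizes the results, and Section~\ref{sec:prelim} lists the known facts on which we rely. Section~\ref{sec:tools} contains the interpolation inequality and the theorem on convex sets. The individual entropic quantities are treated in Section~\ref{sec:bounds}. Section~\ref{sec:discussion} records what is left open.

\section{Main results}\label{sec:main}

Throughout, $\alpha\in(1,\infty)$, $\kappa\in(1,\infty)$ and $\eps\in(0,1)$. We put
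\[
 \theta:=\frac{\alpha-1}{\alpha},\qquad \beta:=\frac{\alpha}{2\alpha-1},\qquad r:=\frac{\eps}{1-\eps}.
\]
For $\eps\le1-1/\kappa$, let
\begin{equation}\label{eq:Omega}
 \Om(\eps):=\max_{0<\mu\le1-1/\kappa}\ \frac1{\alpha-1}\log
 \frac{\bigl(\eps\kappa^\theta+(1-\eps)(1-\mu)^{-\theta}\bigr)^\alpha}
 {\eps^\alpha\mu^{1-\alpha}+(1-\eps)^\alpha(1-\mu)^{1-\alpha}},
\end{equation}
and let $\Om(\eps):=\log\kappa$ for larger $\eps$. By Lemma~\ref{lem:eval}, the maximizer is $\min\{\mu_\eps,1-1/\kappa\}$, where $\mu_\eps$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:root}
 \mu^\alpha=r^\alpha(1-\mu)^\alpha+r^{\alpha-1}\kappa^{-\theta}(1-\mu)^{(\alpha-1)\theta}.
\end{equation}
The map $\eps\mapsto\mu_\eps$ is an increasing bijection of $(0,1)$. We define the thresholds $\eps_0$ and, if $\kappa\ge4$, $\eps_-\le\eps_+<\eps_0$ by
\begin{equation}\label{eq:thresholds}
 \mu_{\eps_0}=1-\frac1\kappa,\qquad \mu_{\eps_\pm}=\mu_\pm:=\frac{1\pm\sqrt{1-4/\kappa}}2 .
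\end{equation}
They depend on $\alpha$ and $\kappa$. On $[\eps_0,1-1/\kappa]$ we have $\Om=\Gamma_{\alpha,\kappa}$.

\begin{theorem*}
Let $\alpha\in(1,\infty)$, and let $\rho,\sigma$ be finite-dimensional states with $\frac12\|\rho-\sigma\|_1\le\eps$. For each quantity $g$ below, $|g(\rho)-g(\sigma)|$ is at most the stated bound. Here $\cC$ is a compact convex set of states with a positive definite element, $m=\min\{d_A,d_B\}\ge2$, and $\widetilde m_\tau<1$ is the smallest non-zero eigenvalue of a state $\tau$ whose support contains those of $\rho$ and $\sigma$.
\end{theorem*}

\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|>{\raggedright\arraybackslash}p{3.7cm}|c|>{\raggedright\arraybackslash}p{6.7cm}|}
\hline
\textbf{Quantity}&\textbf{Bound}&\textbf{Optimality}\\\hline\hline
$\DC$, if $\DC\le\log\kappa$ (Theorem~\ref{thm:convex})&$\Om(\eps)$&
For all $\alpha,\kappa,\eps$, attained for some $\cC$. For $\eps\ge\eps_0$, attained for every $\cC$ with $\sup\DC=\log\kappa$.\\\hline
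$\Ha(A|B)$ (Section~\ref{sec:cond})&$\Omega_{\alpha,d_A^2}(\eps)$&
With $d_B$ unrestricted: exact for $\eps\ge\eps_0$; exact for $\eps\in[\eps_-,\eps_+]$ if $d_A\ge3$; always optimal up to a factor $1-2/d_A^2$.\\\hline
$\Ia(A:B)$ (Section~\ref{sec:MI})&$\frac1{1-\beta}\log\bigl(1+\eps^\beta m^{2(1-\beta)}\bigr)$&
The exponent $\beta$ is optimal. As $\eps\to0$, the constant is optimal up to a factor $1-1/m$.\\\hline
$\Da(\,\cdot\,\|\tau)$ (Section~\ref{sec:first})&$\Omega_{\alpha,1/\widetilde m_\tau}(\eps)$&
For $\eps\ge\eps_0$, attained for every $\tau$.\\\hline
\end{tabular}
\end{center}

The function $\Om$ is strictly smaller than all three expressions in \eqref{eq:old}. For the mutual information, the table shows a simplified form of a bound that is strictly smaller than \eqref{eq:oldMI}. Both comparisons hold for all $\alpha>1$ and $\eps\in(0,1)$ (Proposition~\ref{prop:compare}). Thus every entry with $\alpha>1$ in the main theorem of \cite{BCGM} is improved.

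As an illustration, take the conditional entropy with $\alpha=2$. For $d_A=3$ and $\eps=0.1$, the bounds in \eqref{eq:old} are approximately $0.732$, $0.525$ and $0.573$, while the exact modulus is approximately $0.474$. The thresholds $(\eps_-,\eps_+,\eps_0)$ are approximately $(0.045,0.804,0.824)$ for $d_A=3$ and $(0.00101,0.98372,0.98385)$ for $d_A=10$.

\begin{corollary*}
For $\eps\le1-1/\kappa$,
\[
 \lim_{\alpha\to1}\Om(\eps)=\eps\log(\kappa-1)+h(\eps),\qquad
 \lim_{\alpha\to\infty}\Om(\eps)=\log(1+\eps\kappa).
\]
For every $\eps$, the max-mutual information changes by at most $2\log(1+m\sqrt\eps)$.
\end{corollary*}

These statements are proved in Lemma~\ref{lem:limits} and Corollary~\ref{cor:maxMI}. The first limit recovers the sharp bound \eqref{eq:BCKLZ}, whereas \eqref{eq:old} leads to Winter's bound. The limit of \eqref{eq:oldMI} as $\alpha\to\infty$ is $\log(4m^2)$, which does not vanish with $\eps$.

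\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic concepts}

Hilbert spaces are finite-dimensional and logarithms are natural. We write $\cS(\cH)$ for the set of states on $\cH$, $d_A$ for the dimension of a system $A$, and $\|\cdot\|_p$ for the Schatten norms. Complex powers of a positive semidefinite operator are taken on its support. If $X,Y$ act on $\cH$, then $[X,Y]:\cH\oplus\cH\to\cH$ is the block row with these entries, so that $[X,Y][X,Y]^*=XX^*+YY^*$. No commutators occur in this paper. We will use the elementary identity
\begin{equation}\label{eq:min}
 \min_{0<t<1}\bigl(t^{-c}x+(1-t)^{-c}y\bigr)=\bigl(x^{\frac1{1+c}}+y^{\frac1{1+c}}\bigr)^{1+c}\qquad(c,x,y>0).
\end{equation}

Our analytic tool is the Stein--Hirschman interpolation theorem; see \cite{Hirschman} and \cite[Theorem~3.1]{SBT}. For $\theta\in(0,1)$, there are probability densities $\nu_0,\nu_1$ on $\mathbb R$, depending only on $\theta$, with the following property. Write $\langle\phi\rangle_j:=\int\phi(j+it)\nu_j(t)\,dt$ for $j=0,1$. If $G$ is an entire matrix-valued function that is bounded on the strip $0\le\operatorname{Re}z\le1$, and if $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$ with $p_0,p_1\in[1,\infty]$, then
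\[
 \log\|G(\theta)\|_p\le(1-\theta)\bigl\langle\log\|G\|_{p_0}\bigr\rangle_0+\theta\bigl\langle\log\|G\|_{p_1}\bigr\rangle_1 .
\]
Rectangular matrices are covered by padding with zeros. By Jensen's inequality,
\begin{equation}\label{eq:SH}
 \|G(\theta)\|_p^2\le\bigl\langle\|G\|_{p_0}^2\bigr\rangle_0^{1-\theta}\,\bigl\langle\|G\|_{p_1}^2\bigr\rangle_1^{\theta}.
\end{equation}

For the lower bounds on the modulus of the conditional entropy, we need a theorem of Kruglyak, Rabanovich and Samo\u{\i}lenko.

\begin{theorem}[\cite{KRS1,KRS2}]\label{thm:KRS}
Let $n\ge5$ be an integer and $x$ a rational number with $|x-\frac n2|\le\frac12\sqrt{n^2-4n}$. Then there are orthogonal projections $E_1,\dots,E_n$ on a non-zero finite-dimensional Hilbert space with $E_1+\dots+E_n=x\one$.
\end{theorem}

\subsection{Divergences and entropic quantities}

For a state $\rho$ and $\xi\ge0$ with $\ker\xi\subseteq\ker\rho$, set
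\[
 \Qa(\rho\|\xi):=\tr\bigl[(\xi^{-\theta/2}\rho\,\xi^{-\theta/2})^\alpha\bigr],\qquad
 \Da(\rho\|\xi):=\frac1{\alpha-1}\log\Qa(\rho\|\xi).
\]
Both are $+\infty$ if the kernel condition fails. The conditional entropy and the mutual information are
\[
 \Ha(A|B)_\rho:=-\inf_{\tau_B}\Da(\rho\|\one_A\otimes\tau_B),\qquad
 \Ia(A:B)_\rho:=\inf_{\tau_A,\tau_B}\Da(\rho\|\tau_A\otimes\tau_B),
\]
with infima over states. The max-mutual information $I_\infty^\uparrow$ is defined in the same way from $D_\infty(\rho\|\tau):=\log\inf\{\lambda:\rho\le\lambda\tau\}$.

We use the following standard facts \cite{Tomamichel}. The divergence $\Da$ satisfies the data-processing inequality. The function $\Qa$ is non-increasing in its second argument and homogeneous of degree $1-\alpha$ in it. In particular, $\rho\le\kappa\tau$ implies $\Da(\rho\|\tau)\le\log\kappa$. Also, $\Qa(\rho\|(1-\delta)\tau+\delta\tau_0)\le(1-\delta)^{1-\alpha}\Qa(\rho\|\tau)$ for all $\tau_0\ge0$. Hence, if the convex set $\cC$ has a positive definite element, the infimum defining $\DC$ can be restricted to positive definite $\tau$. Mixing each factor separately shows the same for $\Ia$.

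\section{Technical tools and main theorems}\label{sec:tools}

We abbreviate
\begin{equation}\label{eq:wqn}
 w(\eps,\mu):=(1-\eps)(1-\mu)^{-\theta},\quad
 q(\eps,\mu):=w^\alpha+\eps^\alpha\mu^{1-\alpha},\quad
 n_\gamma(\eps,\mu):=\bigl(w^\gamma+(\eps\kappa^\theta)^\gamma\bigr)^{1/\gamma},
\end{equation}
for $\mu\in(0,1)$ and $\gamma\in(0,1]$. Note that $q$ is the value of $\Qa$ on the distributions $(\eps,1-\eps)$ and $(\mu,1-\mu)$. It is convex in each variable and takes its minimum $1$ at $\eps=\mu$.

\subsection{Interpolation approach}

Let $\rho-\sigma=P-M$ be the decomposition into positive and negative parts. For commuting states, one passes from $\sigma$ to $\rho$ by first removing $M$ and then adding $P$. In general $\sigma-M$ is not positive, and the proofs in \cite{Winter,MD,BCGM} go through $\rho+M=\sigma+P$ instead. We also start from this identity, but apply it to square roots. We then continue a square root of $\sigma$ analytically, following the use of interpolation for sandwiched divergences in \cite{Beigi}. The orthogonality of $P$ and $M$ allows us to remove the part of this square root that belongs to $M$ by an orthogonal projection.

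\begin{lemma}[Three-point inequality]\label{lem:key}
Let $\rho,\sigma,\tau\in\cS(\cH)$ with $\tau>0$ and $\frac12\|\rho-\sigma\|_1=\eps\in(0,1)$. Let $P$ be the positive part of $\rho-\sigma$. Then there is $\mu\in(0,1)$ such that
\begin{equation}\label{eq:key1}
 \Qa(\sigma\|\tau)\ge q(\eps,\mu)
\end{equation}
and, for all $s,u>0$ and all $\xi\ge s\tau+uP$,
\begin{equation}\label{eq:key2}
 \Qa(\rho\|\xi)\le s^{1-\alpha}w(\eps,\mu)^\alpha+u^{1-\alpha}\eps .
\end{equation}
\end{lemma}

Both inequalities are equalities for the distributions $\rho=(\eps,1-\eps,0)$, $\sigma=(0,1-\eps,\eps)$, $\tau=(0,1-\mu,\mu)$ and $\xi=s\tau+uP$. This explains the name.

\begin{proof}
\emph{Step 1: an analytic square root.} Put $S:=\tau^{-\theta/2}\sigma\tau^{-\theta/2}$ and $Q:=\tr S^\alpha=\Qa(\sigma\|\tau)$, and define
\[
 R(z):=\tau^{z/2}S^{\alpha(1-z)/2}.
\]
This function, like all functions of $z$ below, is entire and bounded on the strip. Since $\alpha(1-\theta)=1$, we have for real $t$
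\begin{equation}\label{eq:R}
 R(\theta)R(\theta)^*=\sigma,\qquad \|R(it)\|_2^2=Q,\qquad R(1+it)R(1+it)^*\le\tau .
\end{equation}
Let $M$ be the negative part of $\rho-\sigma$ and $\Pi$ the projection onto its support. Then $\tr P=\tr M=\eps$ and $\Pi\sqrt P=0$. The rows $X=[R(\theta),\sqrt P]$ and $X'=[\sqrt\rho,\sqrt M]$ satisfy $XX^*=X'X'^*$, so $XU=X'$ for some unitary $U$ on $\cH\oplus\cH$. Its block columns $U_1,U_2:\cH\to\cH\oplus\cH$ are isometries with
\[
 XU_1=\sqrt\rho,\qquad XU_2=\sqrt M,\qquad U_1U_1^*+U_2U_2^*=\one .
\]

\emph{Step 2: the choice of $\mu$.} The map $Y\mapsto\Pi YU_2U_2^*$ is an orthogonal projection on the space of rows with the Hilbert--Schmidt inner product. Hence the functions
\[
 V(z):=\Pi\,[R(z),0]\,U_2U_2^*,\qquad W(z):=[R(z),0]-V(z)
\]
satisfy $\|V(z)\|_2^2+\|W(z)\|_2^2=\|R(z)\|_2^2$ for all $z$. Because $\Pi\sqrt P=0$, we have $V(\theta)=\Pi XU_2U_2^*=\sqrt M\,U_2^*$. Therefore $\|V(\theta)\|_2^2=\eps$ and $\|W(\theta)\|_2^2=1-\eps$.

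Set $x:=\langle\|V\|_2^2\rangle_0$ and $y:=\langle\|V\|_2^2\rangle_1$. By \eqref{eq:R}, $\langle\|W\|_2^2\rangle_0=Q-x$ and $\langle\|W\|_2^2\rangle_1\le1-y$. Applying \eqref{eq:SH} with $p_0=p_1=2$ to $V$ and to $W$ gives
\[
 \eps\le x^{1/\alpha}y^\theta,\qquad 1-\eps\le(Q-x)^{1/\alpha}(1-y)^\theta .
\]
In particular, $0<y<1$ and $0<x<Q$. The second inequality says that $Q-x\ge w(\eps,y)^\alpha$. Since $w(\eps,\mu)$ increases continuously to infinity as $\mu\to1$, there is $\mu\in[y,1)$ with
\begin{equation}\label{eq:defmu}
 Q-x=w(\eps,\mu)^\alpha .
\end{equation}
The first inequality gives $x\ge\eps^\alpha y^{1-\alpha}\ge\eps^\alpha\mu^{1-\alpha}$. Together with \eqref{eq:defmu}, this proves \eqref{eq:key1}.

\emph{Step 3: the bound for $\rho$.} Note that $\xi>0$. Define
\[
 Z(z):=\bigl[s^{\alpha(z-\theta)/2}R(z),\ u^{\alpha(z-\theta)/2}\sqrt P\,\bigr],\qquad G(z):=\xi^{-z/2}Z(z)U_1 .
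\]
Then $G(\theta)=\xi^{-\theta/2}\sqrt\rho$, so $\|G(\theta)\|_{2\alpha}^{2\alpha}=\Qa(\rho\|\xi)$. On the line $\operatorname{Re}z=1$, \eqref{eq:R} gives
\[
 ZU_1U_1^*Z^*\le ZZ^*\le s\tau+uP\le\xi ,
\]
and thus $\|G\|_\infty\le1$ there. On the line $\operatorname{Re}z=0$, the operator $\xi^{-z/2}$ is unitary. Using $\alpha\theta=\alpha-1$ and once more $\Pi\sqrt P=0$, we find there
\[
 \|G\|_2^2=\|Z\|_2^2-\|ZU_2\|_2^2\le\|Z\|_2^2-\|\Pi ZU_2\|_2^2
 =s^{1-\alpha}\bigl(Q-\|V\|_2^2\bigr)+u^{1-\alpha}\eps .
\]
Now apply \eqref{eq:SH} with $p_0=2$, $p_1=\infty$ and $p=2\alpha$, and raise the result to the power $\alpha$. This yields
\[
 \Qa(\rho\|\xi)\le\bigl\langle\|G\|_2^2\bigr\rangle_0\le s^{1-\alpha}(Q-x)+u^{1-\alpha}\eps ,
\]
which is \eqref{eq:key2} by \eqref{eq:defmu}.
\end{proof}

\subsection{The scalar optimization}

Lemma~\ref{lem:key} will lead to the functions
\begin{equation}\label{eq:Omegagamma}
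 \Om^{\gamma}(\eps):=\sup_{0<\mu<1}\ \frac1{\alpha-1}\log\frac{\min\{n_\gamma(\eps,\mu),\kappa^\theta\}^\alpha}{q(\eps,\mu)},
\end{equation}
with $\gamma=1$ for convex sets and $\gamma=\beta$ for the mutual information.

\begin{lemma}\label{lem:mono}
For $\gamma\in(0,1]$, the function $\Om^\gamma$ is non-negative and non-decreasing.
\end{lemma}

\begin{proof}
The choice $\mu=\eps$ shows non-negativity, because $n_\gamma\ge n_1\ge1$. As a function of $\eps\in[0,1]$, $n_\gamma$ is concave and equals $\kappa^\theta$ at $\eps=1$. Hence $\min\{n_\gamma,\kappa^\theta\}$ is concave in $\eps$ and maximal at $\eps=1$, so it is non-decreasing in $\eps$. It is also non-decreasing in $\mu$.

Given $\eps<\eps'$ and $\mu$, put $\mu':=\max\{\mu,\eps'\}$. Passing from $(\eps,\mu)$ to $(\eps',\mu')$ does not decrease the numerator in \eqref{eq:Omegagamma}. It does not increase the denominator either. Indeed, either $\mu'=\eps'$ and $q(\eps',\mu')=1$, or $\eps<\eps'\le\mu=\mu'$ and $q(\cdot,\mu)$ is non-increasing on $[0,\mu]$.
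\end{proof}

Let $f_\eps(\mu):=\frac1{\alpha-1}\log(n_1^\alpha/q)$ be the function that is maximized in \eqref{eq:Omega}.

\begin{lemma}\label{lem:eval}
\begin{enumerate}
\item[(a)] Equation \eqref{eq:root} has a unique solution $\mu_\eps\in(0,1)$. It satisfies $\mu_\eps>\eps$, and $\eps\mapsto\mu_\eps$ is an increasing bijection of $(0,1)$. The function $f_\eps$ increases on $(0,\mu_\eps]$ and decreases on $[\mu_\eps,1)$.
\item[(b)] We have $\Om^1=\Om$, and the supremum in \eqref{eq:Omegagamma} is attained for $\gamma=1$.
\item[(c)] We have $\eps\ge\eps_0$ if and only if $r^\alpha+\kappa r^{\alpha-1}\ge(\kappa-1)^\alpha$. On $[\eps_0,1-1/\kappa]$, $\Om=\Gamma_{\alpha,\kappa}$.
\item[(d)] If $\eps<\eps_0$ and $\mu_\eps\le\mu<1$, then
$f_\eps(\mu)\ge\bigl(1-\log\frac{1-\mu_\eps}{1-\mu}\bigr)\,\Om(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $k:=r\kappa^\theta(1-\mu)^\theta$ and $\ell:=r^\alpha\bigl(\frac{1-\mu}\mu\bigr)^{\alpha-1}$. Then $n_1=w(1+k)$ and $q=w^\alpha(1+\ell)$, so
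\begin{equation}\label{eq:fprime}
 f_\eps(\mu)=\frac{\alpha\log(1+k)-\log(1+\ell)}{\alpha-1},\qquad
 (1-\mu)f_\eps'(\mu)=\frac{\ell}{\mu(1+\ell)}-\frac k{1+k}.
\end{equation}
Comparing the reciprocals of the last two fractions, we see that $f_\eps'$ has the sign of $1-\mu+1/k-\mu/\ell$. Multiplied by $r^\alpha(1-\mu)^{\alpha-1}$, this expression becomes the right side of \eqref{eq:root} minus the left side. That difference is strictly decreasing in $\mu$, is positive at $\mu=\eps$, and tends to $-1$ as $\mu\to1$. For fixed $\mu$, it increases strictly from $-\mu^\alpha$ to $\infty$ as $r$ runs through $(0,\infty)$. All claims in (a) follow.

(b) We have $n_1\le\kappa^\theta$ if and only if $\mu\le1-1/\kappa$, with equality at $\mu=1-1/\kappa$. If $\eps\ge1-1/\kappa$, the choice $\mu=\eps$ gives the largest possible value, $\log\kappa$. If $\eps\le1-1/\kappa$, then for $\mu\ge1-1/\kappa$ the numerator in \eqref{eq:Omegagamma} is constant and the denominator is non-decreasing. So only $\mu\le1-1/\kappa$ matters, and the maximum is attained by (a).

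(c) Insert $\mu=1-1/\kappa$ into \eqref{eq:root} and multiply by $\kappa^\alpha$. For the second claim, note that $f_\eps(1-1/\kappa)=\Gamma_{\alpha,\kappa}(\eps)$.

(d) Let $k_\eps$ be the value of $k$ at $\mu_\eps$. At this point, \eqref{eq:fprime} gives $1+\ell=\frac{1+k_\eps}{1+(1-\mu_\eps)k_\eps}$. Hence
\[
 \Om(\eps)=f_\eps(\mu_\eps)=\log(1+k_\eps)+\frac{\log\bigl(1+(1-\mu_\eps)k_\eps\bigr)}{\alpha-1}\ge\frac{k_\eps}{1+k_\eps}.
\]
Since $k$ decreases with $\mu$, \eqref{eq:fprime} shows that $f_\eps'(\mu)\ge-\Om(\eps)/(1-\mu)$ for $\mu\ge\mu_\eps$. Integration gives the claim.
\end{proof}

\subsection{Distance to a compact convex set}

In this subsection, $\cC\subseteq\cS(\cH)$ is compact and convex and has a positive definite element. Define $\kappa_\cC\in[1,\infty)$ by
\begin{equation}\label{eq:kappaC}
 \frac1{\kappa_\cC}:=\min_{\|v\|=1}\ \max_{\tau\in\cC}\ \langle v|\tau|v\rangle .
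\end{equation}
The next lemma is a form of a result of Regula, Bu, Takagi and Liu on maximally resourceful states \cite[Theorem~4]{RBTL}. We include the short proof.

\begin{lemma}\label{lem:golden}
For every state $\eta$ there is $\tau\in\cC$ with $\eta\le\kappa_\cC\tau$. Moreover, $\sup_\eta\DC(\eta)=\log\kappa_\cC$, and the supremum is attained at $\proj v$ for every minimizer $v$ in \eqref{eq:kappaC}.
\end{lemma}

\begin{proof}
Suppose that the compact convex set $\kappa_\cC\cC-\eta$ does not meet the cone of positive semidefinite operators. By separation, there is $Y\ge0$ with $\kappa_\cC\tr Y\tau<\tr Y\eta\le\|Y\|_\infty$ for all $\tau\in\cC$. If $v$ is a unit eigenvector for the largest eigenvalue of $Y$, then $Y\ge\|Y\|_\infty\proj v$. So $\kappa_\cC\langle v|\tau|v\rangle<1$ on $\cC$, which contradicts \eqref{eq:kappaC}. This proves the first claim, and with it $\DC\le\log\kappa_\cC$. Conversely, data processing gives $\Da(\proj v\,\|\tau)\ge-\log\langle v|\tau|v\rangle$ for every unit vector $v$.
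\end{proof}

Lower bounds on the modulus will come from embedding the three-point example.

\begin{lemma}\label{lem:embed}
Let $\mu\in(0,1)$. Let $\Pi_1,\Pi_2,\Pi_3$ be mutually orthogonal projections, and let $\eta_i$ be a state supported in $\Pi_i$. Assume that
\[
 (1-\mu)\eta_2+\mu\eta_3\in\cC\qquad\text{and}\qquad
 \kappa\tr\tau\Pi_1+\frac{\tr\tau\Pi_2}{1-\mu}\le1\quad\text{for all }\tau\in\cC .
\]
Then $\rho:=\eps\eta_1+(1-\eps)\eta_2$ and $\sigma:=(1-\eps)\eta_2+\eps\eta_3$ have trace distance $\eps$, and
\[
 e^{\theta\DC(\rho)}\ge n_1(\eps,\mu),\qquad e^{\theta\DC(\sigma)}\le q(\eps,\mu)^{1/\alpha}.
\]
In particular, $\DC(\rho)-\DC(\sigma)\ge f_\eps(\mu)$.
\end{lemma}

\begin{proof}
The bound for $\sigma$ follows from $\Qa(\sigma\|(1-\mu)\eta_2+\mu\eta_3)=q(\eps,\mu)$. Let $\tau\in\cC$ with $\Qa(\rho\|\tau)<\infty$, so that $t_i:=\tr\tau\Pi_i>0$ for $i=1,2$. H\"older's inequality, the assumption and data processing give
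\[
 n_1=\eps t_1^{-\theta}(\kappa t_1)^\theta+(1-\eps)t_2^{-\theta}\Bigl(\frac{t_2}{1-\mu}\Bigr)^\theta
 \le\bigl(\eps^\alpha t_1^{1-\alpha}+(1-\eps)^\alpha t_2^{1-\alpha}\bigr)^{1/\alpha}\le\Qa(\rho\|\tau)^{1/\alpha}.\qedhere
\]
\end{proof}

\begin{theorem}[Distance to a compact convex set]\label{thm:convex}
Let $\alpha,\kappa\in(1,\infty)$ and $\eps\in(0,1)$. Let $\cC\subseteq\cS(\cH)$ be compact and convex, with a positive definite element and with $\sup_\eta\DC(\eta)\le\log\kappa$. Then all states with $\frac12\|\rho-\sigma\|_1\le\eps$ satisfy
\begin{equation}\label{eq:main}
 |\DC(\rho)-\DC(\sigma)|\le\Om(\eps).
\end{equation}
This bound is optimal in two senses.
\begin{enumerate}
\item[(a)] For all $\alpha,\kappa,\eps$, equality holds for some such $\cC,\rho,\sigma$ on $\cH=\C^3$.
\item[(b)] If $\eps\ge\eps_0$, then for every such $\cC$ with $\sup_\eta\DC(\eta)=\log\kappa$, equality holds for some such $\rho,\sigma$.
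\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:mono} and~\ref{lem:eval}(b), we may assume that the trace distance equals $\eps$. Let $\tau\in\cC$ be positive definite, and take $P$ and $\mu$ from Lemma~\ref{lem:key}. By Lemma~\ref{lem:golden}, $\kappa_\cC\le\kappa$ and there is $\tau'\in\cC$ with $P\le\eps\kappa\tau'$. For $t\in(0,1)$, the state $\xi:=t\tau+(1-t)\tau'$ belongs to $\cC$ and satisfies $\xi\ge t\tau+\frac{1-t}{\eps\kappa}P$. Hence \eqref{eq:key2} gives
\[
 \Qa(\rho\|\xi)\le t^{1-\alpha}w^\alpha+(1-t)^{1-\alpha}(\eps\kappa^\theta)^\alpha .
\]
By \eqref{eq:min}, the minimum of the right side over $t$ is $n_1^\alpha$. Using also $\DC(\rho)\le\log\kappa$ and \eqref{eq:key1}, we obtain
\[
 \DC(\rho)-\Da(\sigma\|\tau)\le\frac1{\alpha-1}\log\frac{\min\{n_1,\kappa^\theta\}^\alpha}{q}\le\Om(\eps).
\]
Optimizing over $\tau$ and exchanging $\rho$ and $\sigma$ proves \eqref{eq:main}.

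For (a) and (b) we may assume $\eps\le1-1/\kappa$, because $\Om$ is constant from there on and $\eps_0<1-1/\kappa$.

(a) Let $\mu\le1-1/\kappa$ be the maximizer in \eqref{eq:Omega}, and put
\[
 \cC:=\Bigl\{\tau\in\cS(\C^3):\ \kappa\tau_{11}+\frac{\tau_{22}}{1-\mu}\le1\Bigr\}.
\]
Since $(1-\mu)^{-1}\le\kappa$, this compact convex set contains $\frac1\kappa\eta+(1-\frac1\kappa)\proj3$ for every state $\eta$. So it has a positive definite element, and $\DC\le\log\kappa$. Now apply Lemma~\ref{lem:embed} with $\Pi_i=\eta_i=\proj i$.

(b) Here $\kappa=\kappa_\cC$. Let $v$ be a minimizer in \eqref{eq:kappaC}, let $\rho:=\proj v$, and choose $\tau\in\cC$ with $\rho\le\kappa\tau$. Since $\langle v|\tau|v\rangle\le1/\kappa$, the positive semidefinite operator $\kappa\tau-\rho$ annihilates $v$. Thus $\tau=\frac1\kappa\rho+(1-\frac1\kappa)\eta$ for a state $\eta$ orthogonal to $\rho$. In analogy with the isotropic examples in \cite{BCKLZ,CL}, put $\sigma:=(1-\eps)\rho+\eps\eta$. Then $\DC(\rho)=\log\kappa$ and $\Qa(\sigma\|\tau)=q(\eps,1-1/\kappa)$. Hence $\DC(\rho)-\DC(\sigma)\ge f_\eps(1-1/\kappa)$, which equals $\Om(\eps)$ for $\eps\ge\eps_0$.
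\end{proof}

\subsection{Comparison with earlier bounds and limits}

\begin{proposition}\label{prop:compare}
For all $\alpha,\kappa\in(1,\infty)$ and $\eps\in(0,1)$, $\Om(\eps)$ is strictly smaller than each of the three bounds in \eqref{eq:old}. For $m\ge2$, $\Omega^\beta_{\alpha,m^2}(\eps)$ is strictly smaller than the bound in \eqref{eq:oldMI}.
\end{proposition}

\begin{proof}
For every $\mu$ we have $q\ge1$ and $q\ge w^\alpha+\eps^\alpha$. Taking $c=\alpha-1$ and $t=1/(1+\eps)$ in \eqref{eq:min} gives
\[
 n_1^\alpha\le(1+\eps)^{\alpha-1}(w^\alpha+\eps\kappa^{\alpha-1})\le q\,(1+\eps)^{\alpha-1}(1+\eps\kappa^{\alpha-1}-\eps^\alpha).
\]
Since $(1+\eps)^{\alpha-1}>1$, this settles the first bound. For the second, use $n_1<q^{1/\alpha}(1+\eps\kappa^\theta)$ at a maximizing $\mu$. For the third, H\"older's inequality gives $w+\eps^{1+\theta}\le q^{1/\alpha}(1+\eps)^\theta$, and so
\[
 n_1\le q^{1/\alpha}\bigl[(1+\eps)^\theta+\eps\kappa^\theta-\eps^{1+\theta}\bigr].
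\]
The bracket is strictly smaller than the one in \eqref{eq:old}.

Finally, let $\kappa=m^2$ and $\delta:=\eps^{1/\alpha}$. Take $c=2(\alpha-1)$ and $t=1/(1+\delta)$ in \eqref{eq:min}. Since $\delta^{2(1-\alpha)}\eps^\alpha=\delta^{1+(\alpha-1)^2}\le\delta$, we get
\[
 n_\beta^\alpha\le(1+\delta)^{2(\alpha-1)}(w^\alpha+\delta\kappa^{\alpha-1})\le q\,(1+\delta)^{2(\alpha-1)}(1+\delta\kappa^{\alpha-1}-\eps^\alpha),
\]
and we conclude as for the first bound.
\end{proof}

\begin{lemma}[Limits]\label{lem:limits}
Let $\eps\le1-1/\kappa$. Then $\Om(\eps)$ tends to $\eps\log(\kappa-1)+h(\eps)$ as $\alpha\to1$, and to $\log(1+\eps\kappa)$ as $\alpha\to\infty$.
\end{lemma}

\begin{proof}
The inequality in Lemma~\ref{lem:eval}(c) holds strictly at $\alpha=1$. Hence $\Om(\eps)=\Gamma_{\alpha,\kappa}(\eps)$ for $\alpha$ close to $1$, and the first limit follows by differentiating the logarithm in \eqref{eq:Gamma} at $\alpha=1$. Next, the choice $\mu=\eps$ and Proposition~\ref{prop:compare} give
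\[
 \log\bigl(\eps\kappa^\theta+(1-\eps)^{1-\theta}\bigr)\le\theta\,\Om(\eps)\le\log(1+\eps\kappa^\theta).
\]
Letting $\theta\to1$ gives the second limit.
\end{proof}

\section{Continuity bounds for sandwiched R\'enyi quantities}\label{sec:bounds}

\subsection{Continuity bounds for the conditional entropy}\label{sec:cond}

\begin{corollary}\label{cor:cond}
Let $\alpha\in(1,\infty)$, $d_A\ge2$, and let $\rho,\sigma$ be states on $AB$ with $\frac12\|\rho-\sigma\|_1\le\eps$. For every $\kappa\ge d_A\min\{d_A,d_B\}$, and in particular for $\kappa=d_A^2$,
\[
 |\Ha(A|B)_\rho-\Ha(A|B)_\sigma|\le\Om(\eps).
\]
The bound is attained if $\kappa=d_A\min\{d_A,d_B\}$ and $\eps\ge\eps_0$.
\end{corollary}

\begin{proof}
Let $\cC:=\{d_A^{-1}\one_A\otimes\tau_B:\tau_B\in\cS(\cH_B)\}$, so that $\DC=\log d_A-\Ha(A|B)$. For a unit vector $v$, the inner maximum in \eqref{eq:kappaC} is the largest eigenvalue of $\tr_A\proj v$ divided by $d_A$. Thus $\kappa_\cC=d_A\min\{d_A,d_B\}$, and Lemma~\ref{lem:golden} and Theorem~\ref{thm:convex} apply.
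\end{proof}

Below $\eps_0$, we have to embed the three-point example into this particular set $\cC$. Let $\omega_{\alpha,d}(\eps)$ denote the supremum of $|\Ha(A|B)_\rho-\Ha(A|B)_\sigma|$ over all finite-dimensional $B$ and all states with $d_A=d$ and $\frac12\|\rho-\sigma\|_1\le\eps$.

\begin{theorem}[Modulus of the conditional entropy]\label{thm:cond}
Let $\alpha\in(1,\infty)$ and $d\ge2$. Let $\eps_\pm,\eps_0$ be given by \eqref{eq:thresholds} with $\kappa=d^2$.
\begin{enumerate}
\item[(a)] We have $\omega_{\alpha,d}(\eps)=\Omega_{\alpha,d^2}(\eps)$ for $\eps\ge\eps_0$. If $d\ge3$, this also holds for $\eps\in[\eps_-,\eps_+]$. Here $\eps_-<2/d^2$.
\item[(b)] For all $\eps\in(0,1)$,
\[
 \Bigl(1-\frac2{d^2}\Bigr)\Omega_{\alpha,d^2}(\eps)\le\omega_{\alpha,d}(\eps)\le\Omega_{\alpha,d^2}(\eps).
\]
\item[(c)] As $\eps\to0$, both $\omega_{\alpha,d}(\eps)/\eps$ and $\Omega_{\alpha,d^2}(\eps)/\eps$ tend to $d^{2\theta}/\theta$.
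\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:cond} gives the upper bound, and equality for $\eps\ge\eps_0$. Let $\eps<\eps_0$ from now on. Call $\mu\in(0,1)$ \emph{realizable} if there are orthogonal projections $E_1,\dots,E_\kappa$ on a non-zero finite-dimensional space $K$ with $\sum_jE_j=\kappa\mu\one$. We first show that
\begin{equation}\label{eq:realizable}
 \omega_{\alpha,d}(\eps)\ge f_\eps(\mu)\qquad\text{for every realizable }\mu .
\end{equation}
Let $B:=B_1\oplus B_2$ with $B_1:=\C^d$ and $B_2:=\C^d\otimes K$. Let $\Phi_1,\dots,\Phi_\kappa$ be the rank-one projections onto an orthonormal basis of maximally entangled vectors in $\C^d\otimes\C^d$. Put
\[
 \Pi_1:=\Phi_1\ \text{ on }AB_1,\qquad
 \Pi_3:=\sum_{j=1}^\kappa\Phi_j\otimes E_j\ \text{ on }AB_2,\qquad
 \Pi_2:=\one_{AB_2}-\Pi_3 .
\]
These are mutually orthogonal projections. Since $\tr_A\Phi_j=\one/d$,
\[
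 \tr_A\Pi_1=\frac1d\one_{B_1},\qquad \tr_A\Pi_2=d(1-\mu)\one_{B_2},\qquad \tr_A\Pi_3=d\mu\one_{B_2}.
\]
Therefore $\kappa\tr\tau\Pi_1+(1-\mu)^{-1}\tr\tau\Pi_2=1$ for every state $\tau=d^{-1}\one_A\otimes\tau_B$. With $\eta_i:=\Pi_i/\tr\Pi_i$, the state $(1-\mu)\eta_2+\mu\eta_3$ is maximally mixed on $AB_2$, so it belongs to $\cC$. Lemma~\ref{lem:embed} now proves \eqref{eq:realizable}.

(a) If $d\ge3$, every rational $\mu\in[\mu_-,\mu_+]$ is realizable by Theorem~\ref{thm:KRS}. By continuity of $f_\eps$, the inequality in \eqref{eq:realizable} holds on the whole interval. For $\eps\in[\eps_-,\eps_+]$, this interval contains the maximizer $\mu_\eps$. Moreover, $\mu_-\mu_+=1/\kappa$ gives $\eps_-<\mu_-\le2/\kappa$.

(b) By Lemma~\ref{lem:eval}(d), it suffices to find $\mu\ge\mu_\eps$ for which the inequality in \eqref{eq:realizable} holds and $\log\frac{1-\mu_\eps}{1-\mu}\le2/\kappa$. The numbers $j/\kappa$ with $0<j<\kappa$ are realizable with $K=\C$.

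Let $d\ge3$. By (a), only $\mu_\eps<\mu_-$ and $\mu_+<\mu_\eps<1-1/\kappa$ remain. Take $\mu=\mu_-$ in the first case and $\mu=1-1/\kappa$ in the second. In both cases $\frac{1-\mu_\eps}{1-\mu}\le\frac1{\mu_+}=\kappa\mu_-$. Since $\mu_+^2\ge\frac12$,
\[
 \log\frac1{\mu_+}\le\frac{\mu_-}{\mu_+}=\frac1{\kappa\mu_+^2}\le\frac2\kappa .
\]
Let $d=2$. The rank-one projections onto the four vertices of a regular tetrahedron centered at the origin of $\mathbb R^3\subset\C^3$ sum to $\frac43\one$. Their complements sum to $\frac83\one$, so $\frac23$ is realizable. Take the smallest $\mu\in\{\frac14,\frac12,\frac23,\frac34\}$ with $\mu\ge\mu_\eps$. Then $\frac{1-\mu_\eps}{1-\mu}\le\frac32$, and $\log\frac32<\frac12$.

(c) Write $N(\rho):=d^\theta e^{-\theta\Ha(A|B)_\rho}=e^{\theta\DC(\rho)}$. This function is affine on mixtures whose components are labelled by a classical part of the conditioning system \cite{MDSFT}. Put $s:=\sqrt\eps$, and let $\rho',\sigma'$ be the pair constructed above for $\mu=1/\kappa$ and trace distance $s$. With $w=w(s,1/\kappa)$, Lemma~\ref{lem:embed} gives
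\[
 N(\rho')\ge w+s\kappa^\theta,\qquad N(\sigma')\le(w^\alpha+s^\alpha\kappa^{\alpha-1})^{1/\alpha}=w+O(s^\alpha).
\]
Let $\pi$ be the maximally mixed state, for which $N(\pi)=1$. The labelled mixtures $\rho:=(1-s)\pi\oplus s\rho'$ and $\sigma:=(1-s)\pi\oplus s\sigma'$ have trace distance $\eps$, and
\[
 \frac{N(\rho)}{N(\sigma)}\ge\frac{1-s+sw+\eps\kappa^\theta}{1-s+sw+O(s^{1+\alpha})}=1+\eps\kappa^\theta+o(\eps).
\]
Hence $\theta\,\omega_{\alpha,d}(\eps)\ge\eps\kappa^\theta+o(\eps)$. On the other hand, $\theta\,\Om(\eps)\le\eps\kappa^\theta$ by Proposition~\ref{prop:compare}.
\end{proof}

Part (c) shows that the operator space bound of \cite{BCGM} already has the optimal slope at $\eps=0$.

\subsection{Continuity bounds for the mutual information}\label{sec:MI}

The product states do not form a convex set, but Lemma~\ref{lem:key} makes no convexity assumption. As in \cite{BCGM}, we mix the reference states on $A$ and on $B$ separately. Note that $\theta\beta=1-\beta$, and that $\beta>1/\alpha$ for $\alpha>1$.

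\begin{theorem}\label{thm:MI}
Let $\alpha\in(1,\infty)$ and $m=\min\{d_A,d_B\}\ge2$. All states on $AB$ with $\frac12\|\rho-\sigma\|_1\le\eps$ satisfy
\begin{equation}\label{eq:MIupper}
 |\Ia(A:B)_\rho-\Ia(A:B)_\sigma|\le\Omega^\beta_{\alpha,m^2}(\eps)\le\frac1{1-\beta}\log\bigl(1+\eps^\beta m^{2(1-\beta)}\bigr).
\end{equation}
Conversely, there are states on $AB$ at trace distance $\eps$ with
\begin{equation}\label{eq:MIlower}
 \Ia(A:B)_\rho-\Ia(A:B)_\sigma\ge\frac1{1-\beta}\log\bigl((1-\eps)^\beta+\eps^\beta(m-1)^{2(1-\beta)}\bigr).
\end{equation}
\end{theorem}

As $\eps\to0$, the right sides of \eqref{eq:MIupper} and \eqref{eq:MIlower} are both of order $\eps^\beta$. The ratio of the latter to the former tends to $(1-1/m)^{2(1-\beta)}\ge1-1/m$.

\begin{proof}
Assume $m=d_A$ and put $\kappa:=m^2$. By Lemma~\ref{lem:golden}, applied to the set in Corollary~\ref{cor:cond}, every state is dominated by $\kappa$ times a product state. In particular, $\Ia\le\log\kappa$. By Lemma~\ref{lem:mono}, we may assume that the trace distance equals $\eps$.

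Let $\tau=\tau_A\otimes\tau_B>0$, and take $P$ and $\mu$ from Lemma~\ref{lem:key}. Choose states with $P\le\eps\kappa\,\tau_A'\otimes\tau_B'$. For $t\in(0,1)$, we have
\[
 \xi:=\bigl(t\tau_A+(1-t)\tau_A'\bigr)\otimes\bigl(t\tau_B+(1-t)\tau_B'\bigr)\ge t^2\tau+\frac{(1-t)^2}{\eps\kappa}P .
\]
By \eqref{eq:key2}, this product state satisfies
\[
 \Qa(\rho\|\xi)\le t^{2(1-\alpha)}w^\alpha+(1-t)^{2(1-\alpha)}(\eps\kappa^\theta)^\alpha .
\]
By \eqref{eq:min} with $c=2(\alpha-1)$, the minimum over $t$ is $n_\beta^\alpha$. The first inequality in \eqref{eq:MIupper} now follows exactly as in Theorem~\ref{thm:convex}. The second follows from $q^{1/\alpha}\ge\max\{1,w\}$, which gives $n_\beta\le q^{1/\alpha}\bigl(1+(\eps\kappa^\theta)^\beta\bigr)^{1/\beta}$.

For \eqref{eq:MIlower}, choose subspaces $A'\subset A$ and $B'\subset B$ of dimension $L:=m-1$, orthogonal to unit vectors $|0\rangle_A$ and $|0\rangle_B$. Let $\phi$ be a maximally entangled vector in $A'B'$, and set
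\[
 \sigma:=\proj{00},\qquad \rho:=(1-\eps)\proj{00}+\eps\proj\phi .
\]
Then $\Ia(A:B)_\sigma=0$. Let $\tau_A,\tau_B$ be positive definite states. Put $x:=\langle0|\tau_A|0\rangle$ and $y:=\langle0|\tau_B|0\rangle$, and let $X,Y$ be the compressions of $\tau_A,\tau_B$ to $A',B'$. On each system, apply the pinching with respect to $\C|0\rangle$, the primed subspace and the orthogonal complement of both. This leaves $\rho$ unchanged, so data processing gives
\[
 \Qa(\rho\|\tau_A\otimes\tau_B)\ge(1-\eps)^\alpha(xy)^{1-\alpha}+\eps^\alpha\langle\phi|X^{-\theta}\otimes Y^{-\theta}|\phi\rangle^\alpha .
\]
We have $\tr X\le1-x$ and $\tr Y\le1-y$. The inequality of arithmetic and geometric means, applied to eigenvalues, yields
\[
 \langle\phi|X^{-\theta}\otimes Y^{-\theta}|\phi\rangle=\frac1L\tr\bigl[X^{-\theta}(Y^{T})^{-\theta}\bigr]
 \ge(\det X\det Y)^{-\theta/L}\ge\Bigl(\frac{L^2}{(1-x)(1-y)}\Bigr)^\theta .
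\]
With $t:=\sqrt{xy}$, the Cauchy--Schwarz inequality gives $(1-x)(1-y)\le(1-t)^2$. By \eqref{eq:min},
\[
 \Qa(\rho\|\tau_A\otimes\tau_B)\ge t^{2(1-\alpha)}(1-\eps)^\alpha+(1-t)^{2(1-\alpha)}(\eps L^{2\theta})^\alpha
 \ge\bigl((1-\eps)^\beta+\eps^\beta L^{2(1-\beta)}\bigr)^{2\alpha-1}.
\]
This proves \eqref{eq:MIlower}, since $\frac{2\alpha-1}{\alpha-1}=\frac1{1-\beta}$.
\end{proof}

\begin{corollary}[Order infinity]\label{cor:maxMI}
For $m$, $\rho$ and $\sigma$ as in \eqref{eq:MIupper},
\[
 |I_\infty^\uparrow(A:B)_\rho-I_\infty^\uparrow(A:B)_\sigma|\le2\log(1+m\sqrt\eps).
\]
\end{corollary}

\begin{proof}
Let $\sigma\le\lambda\tau_A\otimes\tau_B$, so that $\lambda\ge1$. With $P\le\eps m^2\tau_A'\otimes\tau_B'$ as above,
\[
 \rho\le\sigma+P\le\bigl(\sqrt\lambda\,\tau_A+m\sqrt\eps\,\tau_A'\bigr)\otimes\bigl(\sqrt\lambda\,\tau_B+m\sqrt\eps\,\tau_B'\bigr).
\]
The right side has trace at most $\lambda(1+m\sqrt\eps)^2$. Optimize over $\lambda,\tau_A,\tau_B$, and exchange $\rho$ and $\sigma$.
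\end{proof}

\subsection{Continuity bounds in the first argument}\label{sec:first}

\begin{corollary}
Let $\alpha\in(1,\infty)$, and let $\tau$ be a state with smallest non-zero eigenvalue $\widetilde m_\tau<1$. If $\rho,\sigma$ are states supported in the support of $\tau$ and $\frac12\|\rho-\sigma\|_1\le\eps$, then
\[
 |\Da(\rho\|\tau)-\Da(\sigma\|\tau)|\le\Omega_{\alpha,1/\widetilde m_\tau}(\eps).
\]
For every such $\tau$, the bound is attained if $\eps\ge\eps_0$.
\end{corollary}

\begin{proof}
On the support of $\tau$, the set $\cC=\{\tau\}$ has $\kappa_\cC=1/\widetilde m_\tau$. Apply Lemma~\ref{lem:golden} and Theorem~\ref{thm:convex}.
\end{proof}

\subsection{Distance to separable states}

\begin{corollary}
Let $\alpha\in(1,\infty)$, let $\cC$ be the set of separable states on $AB$, and let $m=\min\{d_A,d_B\}\ge2$. If $\frac12\|\rho-\sigma\|_1\le\eps$, then $|\DC(\rho)-\DC(\sigma)|\le\Omega_{\alpha,m}(\eps)$. The bound is attained if $\eps\ge\eps_0$.
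\end{corollary}

\begin{proof}
The inner maximum in \eqref{eq:kappaC} is the square of the largest Schmidt coefficient of $v$. Hence $\kappa_\cC=m$, and we conclude as before.
\end{proof}

\section{Discussion}\label{sec:discussion}

For $\alpha>1$, Theorem~\ref{thm:convex} solves the continuity problem for convex sets in the generality considered in \cite{BCGM}: no function of $\alpha$, $\kappa$ and $\eps$ that is anywhere smaller than $\Om(\eps)$ is a valid bound. The worst case consists of commuting states on three points. By Theorem~\ref{thm:cond}, the conditional entropy with an unrestricted conditioning system reaches this worst case on the stated ranges of $\eps$, and comes within a factor $1-2/d_A^2$ of it everywhere.

Some questions about particular quantities remain open. We have not determined $\omega_{\alpha,d}$ exactly on the intervals $(0,\eps_-)$ and $(\eps_+,\eps_0)$. For $d=2$ we have $\eps_-=\eps_+$, so these intervals cover almost all of $(0,\eps_0)$. Our construction stops there because only certain multiples of the identity are sums of $d^2$ projections \cite{KRS1}. Below $\eps_0$, we also make no claim of optimality for a fixed conditioning system, a fixed second argument, or the separable states. For the mutual information we have found the optimal exponent, but not the exact modulus. Finally, Lemma~\ref{lem:key} requires $\theta\in(0,1)$, so our results do not change the known bounds for $\alpha<1$.

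\begin{thebibliography}{99}
\small

\bibitem{AF} R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A} 37, L55--L57 (2004).

\bibitem{Audenaert} K.~M.~R. Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J. Phys. A} 40, 8127--8136 (2007).

\bibitem{ABD} K.~M.~R. Audenaert, B.~Bergh, N.~Datta, M.~G. Jabbour, \'A.~Capel and P.~Gondolf. Continuity bounds for quantum entropies arising from a fundamental entropic inequality. \emph{IEEE Trans. Inf. Theory} 71, 7029--7038 (2025).

\bibitem{Beigi} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing inequality. \emph{J. Math. Phys.} 54, 122202 (2013).

\bibitem{BG} S.~Beigi and M.~M. Goodarzi. Operator-valued Schatten spaces and quantum entropies. \emph{Lett. Math. Phys.} 113 (2023).

\bibitem{BCKLZ} M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami and J.~A. Zeiss. Sharp continuity of quantum conditional entropy. arXiv:2607.24687 (2026).

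\bibitem{BLT} M.~Berta, L.~Lami and M.~Tomamichel. Continuity of entropies via integral representations. \emph{IEEE Trans. Inf. Theory} 71, 1896--1908 (2025).

\bibitem{BCGM} A.~Bluhm, \'A.~Capel, P.~Gondolf and T.~M\"obus. Unified framework for continuity of sandwiched R\'enyi divergences. arXiv:2308.12425 (2023).

\bibitem{CL} H.-C. Cheng and P.-C. Liu. Sharp continuity of Petz and sandwiched R\'enyi conditional entropies. arXiv:2608.04947 (2026).

\bibitem{Fannes} M.~Fannes. A continuity property of the entropy density for spin lattice systems. \emph{Commun. Math. Phys.} 31, 291--294 (1973).

\bibitem{Hirschman} I.~I. Hirschman. A convexity theorem for certain groups of transformations. \emph{J. Analyse Math.} 2, 209--218 (1952).

\bibitem{JD} M.~G. Jabbour and N.~Datta. A tight uniform continuity bound for the Arimoto--R\'enyi conditional entropy and its extension to classical-quantum states. arXiv:2007.05049 (2020).

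\bibitem{KRS1} S.~A. Kruglyak, V.~I. Rabanovich and Yu.~S. Samo\u{\i}lenko. On sums of projections. \emph{Funct. Anal. Appl.} 36, 182--195 (2002).

\bibitem{KRS2} S.~A. Kruglyak, V.~I. Rabanovich and Yu.~S. Samo\u{\i}lenko. Decomposition of a scalar matrix into a sum of orthogonal projections. \emph{Linear Algebra Appl.} 370, 217--225 (2003).

\bibitem{MD} A.~Marwah and F.~Dupuis. Uniform continuity bound for sandwiched R\'enyi conditional entropy. \emph{J. Math. Phys.} 63, 052201 (2022).

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{J. Math. Phys.} 54, 122203 (2013).

\bibitem{RBTL} B.~Regula, K.~Bu, R.~Takagi and Z.-W. Liu. Benchmarking one-shot distillation in general quantum resource theories. arXiv:1909.11677 (2019).

\bibitem{SBT} D.~Sutter, M.~Berta and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352, 37--58 (2017).

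\bibitem{TT} M.~S. Tan and E.~Y.-Z. Tan. Fully quantum fidelity-based entropic continuity bounds. arXiv:2610.25299 (2026).

\bibitem{Tomamichel} M.~Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.

\bibitem{WWY} M.~M. Wilde, A.~Winter and D.~Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy. \emph{Commun. Math. Phys.} 331, 593--622 (2014).

\bibitem{Winter} A.~Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.} 347, 291--313 (2016).

\end{thebibliography}
\end{document}
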